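# Partial reputation to high precision: commitments for integer games with few leader actions and for generic games

Claude

*Autonomous unpublished manuscript*

## Abstract

How precisely can a leader optimize a mixed commitment that her follower sees only through $N$ samples? The robust commitments of Muthukumar and Sahai come within $\widetilde O(N^{-1/2})$ of the best attainable payoff when the Stackelberg best-response region has an interior. We improve this guarantee in two ways.

First, for a fixed number of leader actions and every game with integer payoffs, we compute an $\varepsilon$-optimal commitment in time polynomial in $\log N$, $\log(1/\varepsilon)$, the number of follower actions and the largest absolute payoff. In any one such game, error $N^{-K}$ therefore costs polylogarithmic time, for every $K$. If payoffs are written in binary, the problem is NP-hard with eight leader actions.

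Second, for almost every real game of any size, and $N$ above a game-dependent threshold, we construct an $\widetilde O(1/N)$-optimal commitment. A randomized algorithm finds one using a number of operations polynomial in $N$ and both action counts.

## 1 Introduction

A defender who randomizes patrols, or a regulator who randomizes inspections, is known to her opponents mainly through her record. If the record revealed her strategy exactly, she would choose the *Stackelberg commitment*, which linear programming finds efficiently (Conitzer and Sandholm [2006]). A finite record gives only an estimate. Her payoff then averages over the follower's mistakes, and its maximization is a non-convex problem.

Muthukumar and Sahai [2017, 2019] approach this problem by comparison with the ideal Stackelberg payoff. Their main theorem constructs commitments that lose $\widetilde O(N^{-1/2})$ against it. A companion theorem shows that no commitment gains more than $O(N^{-1/2})$, so the construction is $\widetilde O(N^{-1/2})$-optimal. This comparison cannot yield a better exponent, because sampling typically does cost the leader that much. Our contribution is to match the *smallest loss available in the given game* with a much smaller error.

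**Related work** The closest result is the theorem just described, whose full version (Muthukumar and Sahai [2019]) requires a full-dimensional best-response region and enough samples. We know of no later improvement of its approximation exponent. An et al. [2012] developed numerical methods for security games with limited surveillance. Blum et al. [2014] proved a square-root guarantee for zero-sum security games. Karabag et al. [2023] bound the loss against full information for several follower models, and Probine et al. [2025] study that loss in persuasion. Bulinski et al. [2026] show that a generic Stackelberg commitment is unique, and is either pure or unstable.

Our tools come from other areas. Summing polynomials over lattice points is tractable in fixed dimension (Barvinok and Pommersheim [1999], De Loera et al. [2006]), and we use the elementary elimination method of Pugh [1994]. We pass from a grid to a cube by the argument of Ehlich and Zeller [1964]. The new step, Lemma 3, combines these to describe the leader's payoff on the whole simplex with polylogarithmically many pieces. Our hardness proof uses the quadratic equations of Manders and Adleman [1978], in the spirit of De Loera et al. [2006] and Nguyen and Pak [2018]. Our Gaussian estimates combine Cramér's exponential tilting with the convex-set Berry–Esseen theorem (Bentkus [2003], Raič [2019]).

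**Problem formulation** The leader and follower have $m\times n$ payoff matrices $A$ and $B$, with columns $a_j$ and $b_j$. For a mixture $x$ in the simplex $\Delta_m$, let $j^*(x)$ maximize $\langle x,b_j\rangle$. Ties go to the largest $\langle x,a_j\rangle$, and then to a fixed order. Put
$$f_\infty(x)=\langle x,a_{j^*(x)}\rangle,\qquad f_N(x)=\mathbb E\langle x,a_{j^*(\widehat X_N)}\rangle,$$
where $\widehat X_N$ is the empirical distribution of $N$ independent plays from $x$. The maxima over $\Delta_m$ are $f_\infty^*$ and $f_N^*$. A commitment is *$\varepsilon$-optimal* if $f_N(x)\ge f_N^*-\varepsilon$.

## 2 Main results (shown through an example and theorems)

Complete proofs are in the appendices.

**What a square-root guarantee misses** Consider
$$A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{1}$$
If the first row has probability $p$, then $f_N(p)=pF_N(p)$, where $F_N(p)=\Pr[\mathrm{Bin}(N,p)\le N/2]$. For $N=2M+1\ge3$, write $\beta=\Pr[\mathrm{Bin}(2M,p)=M]$. Then $F_{N-1}=F_N+p\beta$ and $F_N'=-N\beta$. A maximizer of $f_N$ is interior, so it satisfies $F_N=Np\beta$. Hence
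$$f_{N-1}^*\ge(1+1/N)f_N^*\qquad\text{for odd }N\ge 3.\tag{2}$$
One more observation can hurt the leader. Any description of $f_N^*$ finer than $1/N$ must therefore account for the integrality of the follower's counts.

**Commitments of arbitrary precision** The function $f_N$ is a polynomial of degree at most $N+1$. For fixed $m$, it can be written down and maximized in time polynomial in $N$. Our first theorem reduces this dependence to $\log N$. The reason is that $f_N$, including its integrality effects, is uniformly close to a piecewise polynomial with few pieces and low degree.

**Theorem 1.** *Fix $m$. A deterministic algorithm takes any $m\times n$ game with integer payoffs of absolute value at most $H$, any $N\ge1$, and any $\varepsilon\in\{1/2,1/4,\dots\}$. It returns a rational $\varepsilon$-optimal commitment and a number within $\varepsilon$ of $f_N^*$. Its bit complexity is polynomial in $n$, $H$, $\log N$ and $\log(1/\varepsilon)$, with a degree depending only on $m$.*

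Thus, for every fixed rational game and every $K$, time $(\log N)^{O(1)}$ suffices to produce $x_N$ with
$$f_\infty^*-f_N(x_N)\le\min_{x\in\Delta_m}\,[f_\infty^*-f_N(x)]+N^{-K}.$$
The game may be zero-sum, have many Stackelberg commitments, or have best-response regions without interior. No lower bound on $N$ is needed.

The degree of our time bound grows quickly with $m$. Some restriction on $m$ is necessary unless P = NP. Indeed, if $N=1$, $B$ is the identity and $A$ is the adjacency matrix of a graph with clique number $\omega$, then $f_1^*=\max_x x^\top Ax=1-1/\omega$ (Motzkin and Straus [1965]). The next theorem shows that $H$ cannot be replaced by $\log H$ either.

**Theorem 2.** *There is a constant $n_0$ for which the following problem is NP-hard: given $N$ and an $8\times n_0$ game with rational payoffs in $[-1,1]$, all written in binary, compute $f_N^*$ to within $N^{-4}$.*

**The maximum payoff in generic games** We now let $m$ grow and allow real payoffs in $[0,1]$. Call a game *nondegenerate* if two conditions hold:

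1. Exactly one pair $(x,j)$ maximizes $\langle x,a_j\rangle$ subject to $j$ being a best response to $x$. Label it $(x^*,0)$.
2. If the support $S$ of $x^*$ has size $k+1$, exactly $k$ other responses are best responses to $x^*$. Label them $1,\dots,k$.

Almost every game is nondegenerate (Appendix C). Since $x^*$ is a vertex of its best-response region, the margins $y_j(x)=\langle x,b_0-b_j\rangle$ for $1\le j\le k$, together with $x_i$ for $i\notin S$, are affine coordinates. By uniqueness,
$$\langle x,a_0\rangle=f_\infty^*-\sum_{j=1}^k\lambda_jy_j(x)-\sum_{i\notin S}\nu_ix_i$$
with all $\lambda_j,\nu_i>0$, and $d_j:=\langle x^*,a_0-a_j\rangle>0$. Here $\lambda_j$ is the price of margin against response $j$, and $d_j$ is the damage that response does.

Let $\Sigma$ be the covariance of the margin vector of one pure play drawn from $x^*$. It is nonsingular because the margins are coordinates on the face $S$. Write $\sigma_j^2=\Sigma_{jj}$, and let $R$ be the correlation matrix.

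To track conditioning, choose $\kappa\ge m+n$ such that:

- each $\lambda_j$, each $\nu_i$, each $x_i^*$ with $i\in S$, and the least eigenvalue of $\Sigma$ is at least $1/\kappa$;
- $\langle x^*,b_0-b_l\rangle\ge1/\kappa$ for $l\notin\{0,\dots,k\}$;
- $\langle x,a_l\rangle\le f_\infty^*-1/\kappa$ whenever $l\ne0$ is a best response to $x$;
- $\|x-x^*\|_1\le\kappa\big(\sum_j|y_j(x)|+\sum_{i\notin S}|x_i|\big)$ whenever $\sum_ix_i=1$.

For $N\ge3$, put $\Lambda=\kappa\log N$. From here on, $\widetilde O(\cdot)$ hides only an absolute power of $\Lambda$.

For $t\in\mathbb R^k$, let $x(t)$ be the point of the affine hull of the face $S$ with margins $y_j=\sigma_jt_j/\sqrt N$. With $W\sim\mathcal N(0,R)$, define
$$K_j=\{v:\ v_j<0,\ \sigma_jv_j<\sigma_lv_l\text{ for all }l\ne j\},$$
$$G(t)=\sum_j\lambda_j\sigma_jt_j+\sqrt N\sum_jd_j\Pr[t+W\in K_j].$$
The first sum is the cost of the margins, and the second is the expected damage. If $k=0$, then $G=0$ and $x(t)=x^*$.

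**Theorem 3.** *There is an absolute constant $C$ such that, in every nondegenerate game with $N\ge\Lambda^C$,*
$$f_N^*=f_\infty^*-\frac1{\sqrt N}\min_{t\ge0}G(t)+\widetilde O(1/N).$$
*For every minimizer $t$, the commitment $x(t)$ is $\widetilde O(1/N)$-optimal. In game (1), the remainder in the formula is not $o(1/N)$.*

**Explicit commitment constructions** If two margins were never violated together, minimizing $G$ would split into one-dimensional problems with solutions
$$\tau_j=\sqrt{\log\frac{Nd_j^2}{2\pi\lambda_j^2\sigma_j^2}}.$$
Joint violations are controlled by
$$\rho=\max\big(\{0\}\cup\{R_{jl}:j\ne l\}\big)<1,\qquad\eta=\frac{1-\rho}{1+\rho}>0.$$
We correct for them by iterating, from $t^{(0)}=\tau$, the map
$$\Psi_j(t)=t_j-\frac{\partial_jG(t)}{\lambda_j\sigma_j\tau_j}.$$

**Theorem 4.** *There is an absolute constant $C$ such that the following hold in every nondegenerate game with $N^\eta\ge\Lambda^C$.*

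*(a) The closed-form commitment $x(\tau)$ is $\widetilde O(N^{-1}+N^{-1/2-\eta})$-optimal.*

*(b) The iterates $t^{(r)}$ converge to the unique minimizer $t^\circ$ of $G$ on $t\ge0$. For some $\delta=\widetilde O(N^{-\eta})$ and every $r\ge0$, the commitment $x(t^{(r)})$ is $\widetilde O(N^{-1}+N^{-1/2}\delta^{r+1})$-optimal.*

*(c) Every maximizer of $f_N$ is within $\widetilde O(N^{-3/4})$ of $x(t^\circ)$.*

*(d) Given $x^*$, a randomized algorithm finds an $\widetilde O(1/N)$-optimal commitment with probability at least $1-1/N$. It uses $\operatorname{poly}(m,n,N)$ real operations and Gaussian draws.*

The closed form beats the exponent $1/2$ in every fixed nondegenerate game, and it reaches $\widetilde O(1/N)$ when $\rho\le1/3$. The sample threshold in Theorem 4 is polynomial in $\kappa$ when $\rho$ is bounded away from one. The threshold in Theorem 3 is always polynomial in $\kappa$.

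## Appendix A: Proof of Theorem 1

Auxiliary symbols are local to each appendix. Here constants may depend on $m$, and we take $H\ge2$.

A *piecewise polynomial* is specified by rational hyperplanes and a rational polynomial on each face, of any dimension, of their arrangement. In fixed dimension, the faces can be listed in polynomial time. We can therefore add polynomially many piecewise polynomials in polynomial time.

**Lemma 1.** *Let $T\ge8$ be an integer, let $U$ be a power of $4$ with $\sqrt U\ge16T$, and put $w=T\sqrt U$. For $\mu\in[U,4U]$,*
$$\Pr[\,|\mathrm{Poi}(\mu)-\mu|>w\,]\le2^{-T}.$$
*In time $\operatorname{poly}(T,\log U)$, one can compute a rational polynomial $p(\mu,c)$ of degree $O(T^2)$ that is within $2^{-T}$ of $e^{-\mu}\mu^c/c!$ for all such $\mu$ and all integers $c$ with $|c-\mu|\le3w$.*

*Proof.* Since $w\le U/16$, Bernstein's inequality bounds the tail by $2e^{-T^2/9}\le2^{-T}$.

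Put $\mu=Uu$ and $c=\mu+wv$, and consider $g(u,v)=e^{-\mu}\mu^c/\Gamma(c+1)$ on the complex polydisc $|u-5/2|\le2$, $|v|\le4$. There $\operatorname{Re}c\ge U/4$, and $\xi=(c-\mu)/\mu$ satisfies $|\xi|\le1/2$ and $|\mu\xi^2|\le32T^2$. Stirling's formula gives
$$\log g=-\mu\big[(1+\xi)\log(1+\xi)-\xi\big]-\tfrac12\log c+O(1).$$
Thus $|g|\le e^{O(T^2)}$.

The required real range lies in the concentric polydisc with $3/4$ of the radii. By Cauchy's estimates, a Taylor polynomial of degree $O(T^2)$ has error at most $2^{-T-1}$ there. We need its coefficients to $O(T^2)$ bits. The trapezoidal rule for Cauchy's integral, with $O(T^2)$ nodes on each circle of $7/8$ of the radius, gives this accuracy. Each value of $g$ is computable in polynomial time from Stirling's series and the recurrence for $\Gamma$. ∎

**Lemma 2.** *Let $d\le m$. Let $M$ be an integer matrix with $O(1)$ rows, $d$ columns and entries bounded by $H$. For integer vectors $h$ and $w\ge0$ and a rational polynomial $p$, define*
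$$s(\mu,\ell)=\sum_{\substack{c\in\mathbb Z^d:\ Mc\le h\\|c_i-\ell_i|\le2w_i\ \forall i}}p(\mu,c).$$
*One can compute a positive integer $q$, a list of hyperplanes in $\ell$-space, and a polynomial $P(\mu,\ell)$ for each open cell, such that $s=P$ for all $\ell\in q\mathbb Z^d$ in that cell. Here $\deg P\le\deg p+d$. Both $q$ and the number of hyperplanes are at most $H^{O(1)}$, regardless of $h,w,p$. The time is polynomial in $H$, $\deg p$ and the input length.*

*Proof.* We eliminate the summation variables one at a time. Throughout, $s(\mu,q\ell')$ is written as a sum of $H^{O(1)}$ terms. Each term sums a polynomial over the remaining variables, subject to $O(1)$ integer affine inequalities in those variables and $\ell'$. All terms together use only $O(1)$ distinct linear parts, with coefficients at most $H^{O(1)}$. This holds initially with $q=1$.

To eliminate $c_r$, let $q_1$ be the product of the absolute values of its nonzero coefficients in these linear parts. Replace $q$ by $qq_1$, and rescale $\ell'$ accordingly. Split each other remaining variable by its residue, writing $c_i=q_1c_i'+e_i$ with $0\le e_i<q_1$. After rounding its constant term, each inequality involving $c_r$ bounds $c_r$ by an integer affine form. Upper and lower bounds both exist, because the box constraints on $c_r$ remain.

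Split further according to the first least upper bound and the first greatest lower bound, and require that the lower not exceed the upper. Faulhaber's formula now evaluates the sum over $c_r$ and raises the degree by at most one. The residues affect only the constant terms of the inequalities, so the representation keeps its stated form.

After $d$ steps, each term is a polynomial times the indicator of $O(1)$ inequalities in $\ell/q$. The boundaries of the nonconstant inequalities are the required hyperplanes. Each of the $d$ steps takes polynomial time. ∎

A window in Lemma 1 has width about $\sqrt U$, so covering all means by fixed windows would need a power of $N$ pieces. The next lemma lets the window move continuously with the mean.

**Lemma 3.** *Let $M,h$ be as in Lemma 2 with $d=m$, and let $T\ge8$. Let $Y_i\sim\mathrm{Poi}(\mu_i)$ be independent, and put $F(\mu)=\Pr[MY\le h]$. One can compute a piecewise polynomial within $O(N^m2^{-T})$ of $F$ on $[0,N]^m$, in time polynomial in $H$, $T$, $\log N$ and the length of $h$.*

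*Proof.* Let $J=H^{O(1)}$ be an integer bounding both $q$ and the number of hyperplanes in Lemma 2, for every subset of the columns of $M$. Let $D=O(T^2)$ bound $\deg P$ when $p$ is a product of at most $m$ polynomials from Lemma 1. Neither bound depends on $U$. Put $r=2mJD^2$, and let $U_0$ be the least power of $4$ with
$$\sqrt{U_0}\ge\max\{16T,\ (3mJ+1)r\}.$$
Then $U_0=\operatorname{poly}(H,T)$. Cover each coordinate range by the *small* interval $[0,U_0)$ and the *large* intervals $[U,4U)$ for $U=U_0,4U_0,\dots$ up to $N$. We treat the polylogarithmically many resulting boxes separately.

*Step 1: large coordinates.* First suppose there are $d\le m$ coordinates, all large, and an arbitrary right-hand side $h$. Let $p$ be the product of their polynomials from Lemma 1, let $w_i$ be their widths, and apply Lemma 2.

Suppose $|\ell_i-\mu_i|\le w_i$ for all $i$. The summation box then contains $\prod_i[\mu_i-w_i,\mu_i+w_i]$ and lies inside $\prod_i[\mu_i-3w_i,\mu_i+3w_i]$. It has at most $N^m$ integer points. Lemma 1 therefore gives
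$$|s(\mu,\ell)-F(\mu)|\le\delta,\qquad\text{where }\delta=O(N^m2^{-T}).\tag{3}$$

*Step 2: avoiding the hyperplanes.* For each offset $o\in\{0,3mr,\dots,3mrJ\}^d$, consider the cube $\mu+o+[-r,r]^d$. Normalize a hyperplane $\langle\alpha,\ell\rangle=\beta$ so that $\|\alpha\|_\infty=|\alpha_i|=1$. It meets the cube exactly when
$$|\langle\alpha,\mu+o\rangle-\beta|\le r\|\alpha\|_1.\tag{4}$$
The right side is at most $mr$. On each line of $J+1$ offsets in direction $i$, at most one offset satisfies (4). There are at most $J$ hyperplanes, so some cube misses them all. Choose the first such offset. Its cube lies in one open cell, with polynomial $P$.

*Step 3: removing integrality.* Every point of this cube satisfies $|\ell_i-\mu_i|\le(3mJ+1)r\le w_i$. Fix $\mu$ and put $g(\ell)=P(\mu,\ell)-F(\mu)$. By (3), $|g|\le\delta$ at the cube's points in $q\mathbb Z^d$.

Let $\|g\|$ be the maximum of $|g|$ on the cube. Markov's inequality for polynomials gives $|\partial_ig|\le D^2\|g\|/r$ there. Every point of the cube is within $q$, in each coordinate, of a grid point in the cube. Hence
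$$\|g\|\le\delta+\frac{mqD^2}{r}\|g\|\le\delta+\tfrac12\|g\|.$$
Evaluating at the center gives
$$|P(\mu,\mu+o)-F(\mu)|\le2\delta.$$
The chosen offset and cell are determined by the signs of the polynomially many affine functions $\langle\alpha,\mu+o\rangle-\beta\pm r\|\alpha\|_1$. So $P(\mu,\mu+o)$ is a piecewise polynomial of the required size.

*Step 4: small coordinates.* Condition on the small counts. Since $\mathbb E2^{Y_i}=e^{\mu_i}\le4^{U_0}$, discarding values above $2U_0+T$ costs at most $m2^{-T}$. Polynomially many assignments remain. For each, Steps 1–3 approximate the conditional probability, with a shifted $h$. If no large coordinate remains, that probability is $0$ or $1$.

An assignment $c$ has weight $e^{-\sum\mu_i}\prod\mu_i^{c_i}/c_i!$, with $i$ ranging over the small coordinates. On $[0,mU_0]$, a Taylor polynomial of degree $O(U_0+T)$ approximates $e^{-u}$ with relative error $2^{-T}$. The weights sum to at most one, so the resulting weighted sum has error $O(\delta)$. ∎

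*Proof of Theorem 1.* The hyperplanes $\langle x,a_j-a_l\rangle=0$ and $\langle x,b_j-b_l\rangle=0$ divide $\Delta_m$ into $n^{O(1)}$ relatively open faces, and $j^*$ is constant on each. Triangulate this complex without adding vertices, which takes polynomial time in fixed dimension. This partitions the nonzero count vectors among $n^{O(1)}$ relatively open simplicial cones $\mathcal C$, each with a fixed response $j(\mathcal C)$.

By Cramer's rule, each cone has integer generators of size $H^{O(1)}$. Complete them to a basis with unit vectors and invert. The cone is then described by $m$ integer linear forms of size $H^{O(1)}$, each required to be zero or positive. On integer vectors, positive means at least one.

Take independent $Y_i\sim\mathrm{Poi}(Nx_i)$. Conditioned on $\sum_iY_i=N$, they have the law of the follower's counts. Therefore
$$f_N(x)=\frac{e^NN!}{N^N}\sum_{\mathcal C}\langle x,a_{j(\mathcal C)}\rangle\Pr\Big[Y\in\mathcal C,\ \sum_iY_i=N\Big].$$
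The prefactor is at most $e\sqrt N$ and can be evaluated as in Lemma 1. Each event is a system of at most $2m+2$ inequalities. Apply Lemma 3 with $T=\log_2(1/\varepsilon)+O(\log(nHN))$. We obtain a piecewise polynomial within $\varepsilon/4$ of $f_N$ on $\Delta_m$. By continuity, each polynomial keeps this accuracy on the closure of its piece.

For a fixed number of real variables, the solvability of polynomial inequalities is decidable in time polynomial in their number, degrees and bit lengths (Renegar [1992]). Bisection thus finds a rational $v$ such that some closed piece reaches $v$ and none exceeds $v+\varepsilon/4$. It follows that $v-\varepsilon/4\le f_N^*\le v+\varepsilon/2$.

Bisection on the coordinates then finds a rational $x\in\Delta_m$ within $\ell_1$-distance $\varepsilon/(4H(N+1))$ of a point where that piece reaches $v$. Coupling the samples shows that $f_N$ is $H(N+1)$-Lipschitz in $\ell_1$. Hence $f_N(x)\ge v-\varepsilon/2\ge f_N^*-\varepsilon$. ∎

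## Appendix B: Proof of Theorem 2

Given positive integers $\alpha,\beta,\gamma$, deciding whether $\alpha y^2+\beta z=\gamma$ has a solution in positive integers is NP-complete (Manders and Adleman [1978]; Garey and Johnson [1979], problem AN8). Write
$$\Pi(y,z)=1-(\alpha y^2+\beta z-\gamma)^2=\sum_{i+j\le4}p_{ij}y^iz^j.$$
On $\{1,\dots,\gamma\}^2$, this equals $1$ at solutions and is at most $0$ elsewhere. For a large absolute integer $C_0$, set
$$Z=\gamma^6\Big(1+\sum|p_{ij}|\Big),\qquad Q=C_0Z,\qquad M=Q^6,\qquad N=8M.$$

**Weights on counts** For $(y,z,u_1,\dots,u_4)\in\{1,\dots,\gamma\}^6$, define
$$c(y,z,u)=\big(M+y,\ M+z,\ M+u_1,\dots,M+u_4,\ M+Q^4(y+\gamma z),\ c_8\big),$$
where $c_8$ makes the total $N$. Every entry is $M(1+O(\gamma^2/Q^2))$. The vectors sharing a pair $(y,z)$ form a *cluster*. Give $c(y,z,u)$ the weight
$$\omega(c)=\sum_{i+j\le4}p_{ij}\,\mathbf 1\{u_1,\dots,u_i\le y;\ \ u_{i+1},\dots,u_{i+j}\le z;\ \ \text{all other }u_r=1\},$$
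and give all other count vectors weight zero. The weights in cluster $(y,z)$ sum to $\Pi(y,z)$, and $\sum_c|\omega(c)|\le Z$.

**The game** The weight is an explicit function of the truth values of a constant number $s$ of integer affine inequalities $e_r(c)\ge0$. Index the follower's actions by $\chi\in\{\pm1\}^s$. Choose integer vectors $b_\chi$ with
$$\langle c,b_\chi\rangle=N\sum_r\chi_r\,(2e_r(c)+1)\qquad\text{whenever }\sum_ic_i=N.$$
This is possible because $N$ can be replaced by $\sum_ic_i$ in the constant terms. The follower's best response is unique and records all the truth values. Let every entry of $a_\chi$ be the corresponding weight. The game has polynomial bit length, and
$$f_N(x)=\sum_c\omega(c)P_x(c),$$
where $P_x$ is the multinomial law.

**The optimum** Put $\theta=\sqrt8\,(2\pi M)^{-7/2}$. For $c$ in a cluster, Stirling's formula and Pinsker's inequality give
$$P_{c/N}(c)=\theta\,(1+O(\gamma^2/Q^2)),\qquad P_x(c)\le P_{c/N}(c)\,e^{-\|c-Nx\|_1^2/(2N)}.$$
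Call a cluster *close* to $x$ if one of its points has $\|c-Nx\|_1<Q^4/2$. The seventh coordinate shows that at most one cluster is close. All other clusters together contribute at most $2\theta Ze^{-Q^2/64}$ in absolute value.

If cluster $(y,z)$ is close, then $Nx_i=M(1+O(\gamma^2/Q^2))$ for all $i$. Moving one count from coordinate $8$ to coordinate $i$ multiplies $P_x(c)$ by
$$\frac{x_ic_8}{x_8(c_i+1)}=1+O(\gamma^2/Q^2).$$
So $P_x$ is constant on that cluster up to a factor $1+O(\gamma^3/Q^2)$. Uniformly in $x$, we obtain
$$f_N(x)=\Pi(y,z)\,P_x\big(c(y,z,\mathbf 1)\big)+O(\theta/C_0^2),$$
with the first term absent if no cluster is close.

For large $C_0$, an unsolvable equation gives $f_N^*\le0.1\theta$. A solution $(y,z)$ gives $f_N^*\ge0.9\theta$, by taking $x=c(y,z,\mathbf 1)/N$. Finally, divide $A$ by $Z$ and $B$ by its largest absolute entry. The gap becomes $0.8\theta/Z=\Omega(Q^{-22})$, which exceeds $2N^{-4}=O(Q^{-24})$. ∎

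## Appendix C: Proofs of Theorems 3 and 4

**Genericity** For almost every $B$, all square submatrices of each matrix $(b_j-b_l)_{l\ne j}$ are nonsingular. A mixture with support size $k+1$ then has at most $k+1$ best responses. Given $B$, for almost every $A$ the finitely many values $\langle v,a_j\rangle$, with $v$ a vertex of the best-response region of $j$, are distinct (as in Bulinski et al. [2026]). The optimal pair is then unique. Its commitment is a vertex, so it has at least $k$ other tied responses. The game is therefore nondegenerate.

Below, finitely many absolute exponents are hidden in $\widetilde O$, and $C$ is chosen last. Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail. The definition of $\kappa$ gives $\lambda_j,\nu_i\le\kappa$, $d_j\ge1/\kappa$, $\kappa^{-1/2}\le\sigma_j\le1$ and $\|R^{-1}\|\le\kappa$.

We use Theorem 1.1 of Raič [2019]. If independent centered vectors $X_s\in\mathbb R^k$ have a sum with identity covariance, then on every convex Borel set the law of the sum differs from the standard Gaussian by at most $(42k^{1/4}+16)\sum_s\mathbb E\|X_s\|^3$.

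**Lemma 4.** *Let $V=N^{-1/2}\sum_{s=1}^N\xi_s$. Suppose the $\xi_s\in\mathbb R^k$ are i.i.d., centered, bounded by $\widetilde O(1)$, and have covariance $I+\widetilde O(N^{-1/2})$. Let $Z$ be standard Gaussian. If a convex Borel set $Q$ has distance $r=\widetilde O(1)$ from the origin, then*
$$\Pr[V\in Q]=\Pr[Z\in Q]+\widetilde O(N^{-1/2})\,e^{-r^2/2}.$$

*Proof.* Let $\theta$ be the point of the closure of $Q$ nearest the origin. The function $\psi(v)=\mathbf 1_Q(v)e^{-\langle\theta,v-\theta\rangle}$ takes values in $[0,1]$ and has convex superlevel sets. Tilt the law of each $\xi_s$ by $e^{\langle\theta,\xi_s\rangle/\sqrt N}$, and write $\mathbb E_\theta$ for the tilted expectation. Then
$$\Pr[V\in Q]=e^{-r^2}\,\mathbb E[e^{\langle\theta,V\rangle}]\,\mathbb E_\theta\psi(V),\qquad\Pr[Z\in Q]=e^{-r^2/2}\,\mathbb E\psi(Z+\theta).$$

Taylor expansion gives $\mathbb Ee^{\langle\theta,V\rangle}=e^{r^2/2}(1+\widetilde O(N^{-1/2}))$. It also shows that the tilted $V$ has mean $\theta+\widetilde O(N^{-1/2})$ and covariance $I+\widetilde O(N^{-1/2})$.

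By the cited theorem, the tilted law is within $\widetilde O(N^{-1/2})$, on convex sets, of the Gaussian with these moments. By Pinsker's inequality, that Gaussian is within $\widetilde O(N^{-1/2})$ of the law of $Z+\theta$ in total variation. Integrating over the superlevel sets of $\psi$ completes the proof. ∎

Put $L(x)=f_\infty^*-f_N(x)$ and $t_j(x)=\sqrt N\,y_j(x)/\sigma_j$. Whenever $\|x-x^*\|_1=\widetilde O(N^{-1/2})$, the margin covariance at $x$ is $\Sigma+\widetilde O(N^{-1/2})$. Thus
$$t(\widehat X_N)=t(x)+R^{1/2}V,\tag{5}$$
with $V$ as in Lemma 4.

Call $t$ *safe* if $1\le t_j=\widetilde O(1)$ and $\varphi(t_j)=\widetilde O(N^{-1/2})$ for every $j$. Since $\varphi(s)\le2s\bar\Phi(s)$ for $s\ge1$, it suffices that $|t_j|=\widetilde O(1)$ and $\bar\Phi(t_j)=\widetilde O(N^{-1/2})$. The vector $\tau$ is safe, because $\varphi(\tau_j)=\lambda_j\sigma_j/(d_j\sqrt N)$. For safe $t$, the point $x(t)$ is within $\widetilde O(N^{-1/2})$ of $x^*$ and hence lies in $\Delta_m$.

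**Lemma 5.** *If $x\in\Delta_m$ satisfies $\|x-x^*\|_1=\widetilde O(N^{-1/2})$ and $t=t(x)$ is safe, then*
$$L(x)=\frac{G(t)}{\sqrt N}+\sum_{i\notin S}\nu_ix_i+\widetilde O(1/N).$$

*Proof.* By Hoeffding's inequality, every response outside $\{0,\dots,k\}$ is strictly worse than $0$ at $\widehat X_N$, except with probability $ne^{-N/(8\kappa^2)}$. Outside this exception, response $j\in\{1,\dots,k\}$ is played if $t(\widehat X_N)\in K_j$, and only if $t(\widehat X_N)$ lies in the closure of $K_j$.

The convex set $R^{-1/2}(K_j-t)$ lies in the half-space $(R^{1/2}v)_j\le-t_j$, whose distance from the origin is $t_j$. Its closure contains $-R^{-1/2}t$. Its distance from the origin therefore lies between $t_j$ and $\widetilde O(1)$. Applying Lemma 4 to this set and to its closure gives
$$\Pr[j^*(\widehat X_N)=j]=\Pr[t+W\in K_j]+\widetilde O(1/N),$$
and both probabilities are $\widetilde O(N^{-1/2})$. Substitute this into
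$$L(x)=\sum_j\lambda_jy_j(x)+\sum_{i\notin S}\nu_ix_i+\sum_{l\ne0}\langle x,a_0-a_l\rangle\Pr[j^*(\widehat X_N)=l],$$
and use $\langle x,a_0-a_j\rangle=d_j+\widetilde O(N^{-1/2})$. ∎

*Proof of Theorem 3.* On $t\ge0$, the function $G$ is continuous and tends to infinity, so it has a minimizer $t$. Since $G(t)\le G(\tau)=\widetilde O(1)$, we have $t_j=\widetilde O(1)$ and
$$\bar\Phi(t_j)\le\sum_l\Pr[t+W\in K_l]=\widetilde O(N^{-1/2}).$$
Every minimizer is thus safe, and Lemma 5 gives
$$L(x(t))=N^{-1/2}\min G+\widetilde O(1/N)=\widetilde O(N^{-1/2}).\tag{6}$$

Now let $x$ maximize $f_N$. For $u\in\Delta_m$ with $j^*(u)\ne0$, we have $f_\infty^*-f_\infty(u)\ge1/\kappa$. If $j^*(u)=0$, all margins at $u$ are nonnegative. In both cases, the definition of $\kappa$ yields
$$f_\infty^*-f_\infty(u)\ge\|u-x^*\|_1/\kappa^2.$$
Moreover, (6) and $\mathbb E\|\widehat X_N-x\|_1\le\sqrt{m/N}$ give
$$\mathbb E[f_\infty^*-f_\infty(\widehat X_N)]\le L(x)+\mathbb E\|\widehat X_N-x\|_1\le\widetilde O(N^{-1/2}).$$
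By the Jensen and Markov inequalities, both $\|x-x^*\|_1$ and $\Pr[j^*(\widehat X_N)\ne0]$ are $\widetilde O(N^{-1/2})$.

In particular, $|t_j(x)|=\widetilde O(1)$. A negative observed margin rules out response $0$. Hence (5) and Lemma 4, applied to a half-space, give $\bar\Phi(t_j(x))=\widetilde O(N^{-1/2})$. So $t(x)$ is safe, and Lemma 5 shows that
$$L(x)\ge N^{-1/2}\min G-\widetilde O(1/N).$$
Together with (6), this proves the formula and the optimality claim. It also gives
$$G(t(x))-\min G+\sqrt N\sum_{i\notin S}\nu_ix_i=\widetilde O(N^{-1/2}).\tag{7}$$

Game (1) is nondegenerate with $k=1$, $\sigma_1=1$ and $\lambda_1=d_1=1/2$. Its predicted value is
$$\tfrac12-\tfrac12\min_{t\ge0}\big(t/\sqrt N+\bar\Phi(t)\big),$$
which is nondecreasing in $N$. By (2), the true value falls by at least $(1/2-o(1))/N$ at every odd $N$. The remainder is therefore not $o(1/N)$. ∎

*Proof of Theorem 4.* If $k=0$, the claims follow from (6) and (7). Assume $k\ge1$.

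*Step 1: separating the margins.* Let $\psi$ be bounded by $\widetilde O(1)$ and vanish outside a set $E$. Differentiating the Gaussian density gives
$$\nabla\,\mathbb E\psi(t+W)=\mathbb E[\psi(t+W)R^{-1}W],\tag{8}$$
$$\nabla^2\,\mathbb E\psi(t+W)=\mathbb E[\psi(t+W)(R^{-1}WW^\top R^{-1}-R^{-1})].$$
Split according to whether $\|W\|_\infty\le4\sqrt{\log N}$, and use Cauchy–Schwarz on the complement. Both expressions are then $\widetilde O(\Pr[t+W\in E]+N^{-2})$.

Define
$$G_0(t)=\sum_j\big[\lambda_j\sigma_jt_j+\sqrt N\,d_j\bar\Phi(t_j)\big].$$
Then $G-G_0=\sqrt N\,\mathbb E\psi(t+W)$, where $\psi(v)=\sum_jd_j(\mathbf 1_{K_j}(v)-\mathbf 1\{v_j<0\})$. This function vanishes unless two coordinates are negative. For safe $t$, that event has probability at most
$$\sum_{j<l}\exp\Big(-\frac{(t_j+t_l)^2}{4(1+\rho)}\Big)=\widetilde O(N^{-1/(1+\rho)}).$$
Consequently, at safe points,
$$|G-G_0|+\|\nabla(G-G_0)\|+\|\nabla^2(G-G_0)\|=\widetilde O(N^{-\eta/2}).\tag{9}$$

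*Step 2: contraction.* For large $C$, every $\tau_j\ge2$. Let $\mathcal B$ be the cube about $\tau$ of radius $r_0=1/(10\max_j\tau_j)$. Its points are safe. With $h_j=\lambda_j\sigma_j\tau_j$, we have $\nabla G_0(\tau)=0$ and
$$\partial_j^2G_0(t)=h_j\cdot\frac{t_j}{\tau_j}\,e^{(\tau_j^2-t_j^2)/2}.$$
On $\mathcal B$, the factor multiplying $h_j$ lies in $[0.8,1.2]$ and equals $1+\widetilde O(\|t-\tau\|_\infty)$.

By (9), the eigenvalues of $\nabla^2G$ on $\mathcal B$ lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. Also, $\Psi$ is $\tfrac12$-Lipschitz there in the sup norm, and it moves $\tau$ by $\widetilde O(N^{-\eta/2})\le r_0/4$. Thus $\Psi$ maps $\mathcal B$ into the concentric cube of radius $3r_0/4$. It has a fixed point $t^\circ$, which uniquely minimizes $G$ on $\mathcal B$ and satisfies $\|t^\circ-\tau\|_\infty=\widetilde O(N^{-\eta/2})$.

Within that distance of $t^\circ$, the Lipschitz constant of $\Psi$ is $\widetilde O(N^{-\eta/2})$. Hence, for some $\delta=\widetilde O(N^{-\eta})$,
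$$\|t^{(r)}-t^\circ\|_\infty^2\le\delta^{r+1},\qquad G(t^{(r)})-G(t^\circ)=\widetilde O(\delta^{r+1}).\tag{10}$$

*Step 3: global optimality.* Each summand of $G_0$ is convex on $[0,\infty)$. For $t\ge0$ outside $\mathcal B$, it follows that
$$G_0(t)-G_0(\tau)\ge0.4\,r_0^2\min_jh_j.$$
If $t$ is also safe, (9) gives $G(t)\ge G(t^\circ)+\Lambda^{-O(1)}$. All minimizers of $G$ on $t\ge0$ are safe, so $t^\circ$ is the only one. Now (10), Lemma 5 and Theorem 3 prove (b). Taking $r=0$ proves (a).

For a maximizer $x$ of $f_N$, the same gap and (7) force $t(x)\in\mathcal B$. Strong convexity then gives $\|t(x)-t^\circ\|=\widetilde O(N^{-1/4})$. Also, (7) gives $\sum_{i\notin S}x_i=\widetilde O(1/N)$. Converting from these coordinates to $x$ proves (c).

*Step 4: computation.* By (8), $\nabla G(t)$ equals $(\lambda_j\sigma_j)_j$ plus the mean of
$$\sqrt N\sum_jd_j\mathbf 1_{K_j}(t+W)\,R^{-1}W.$$
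On $\mathcal B$, this vector has second moment $\widetilde O(\sqrt N)$, by the splitting used in Step 1. Run $\lceil\log_2N\rceil$ iterations from $\tau$, estimating the mean from $N^2$ fresh draws each time.

By Chebyshev's inequality, a step starting in $\mathcal B$ has error $\widetilde O(N^{-1/4})\le r_0/4$, except with probability $1/(N\lceil\log_2N\rceil)$. With probability at least $1-1/N$, all iterates therefore stay in $\mathcal B$. By contraction, the last iterate $t$ is then within $\widetilde O(N^{-1/4})$ of $t^\circ$. Thus $G(t)-G(t^\circ)=\widetilde O(N^{-1/2})$, and Lemma 5 and Theorem 3 prove (d). ∎
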